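\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof2}[1]{\par\noindent{\bf Proof #1:\ }}{\hfill$\Box$\par\medskip}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for the Inverse Power Method\\ for Nonlinear Eigenproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse power method of Hein and B\"uhler computes nonlinear eigenvectors for a ratio of convex $p$-homogeneous functions. In this paper we derive its convergence theorem from the subgradient inequality and compactness. Each step of the method yields a lower bound on the numerator. At the current iterate this bound gives descent, and in the limit it becomes the eigenvalue equation. The proof covers all $p\geq 1$ and needs neither a H\"older-type inequality nor duality. As in the original proof, convergence means that all cluster points are eigenvectors with one common eigenvalue. We show that this reading is necessary: there is an example in $\R^3$ in which, from almost every starting point, the iterates accumulate on a whole circle.
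\end{abstract}

\section{Introduction}
Balanced graph cuts and sparse principal components can both be found by minimizing a ratio $F=R/S$ of convex homogeneous functions. For such ratios Hein and B\"uhler \cite{HB10} introduced a nonlinear inverse power method (IPM), with one version for degree $p=1$ and one for $p>1$. Their main result, \cite[Theorem 3.1]{HB10}, says that both versions converge to a nonlinear eigenvector with eigenvalue in $[0,F(f^0)]$, where $f^0$ is the starting point. It adds that this eigenvector is a critical point of $F$ if $S$ is continuously differentiable there.

Our first contribution is a short proof of this theorem. For $p>1$ it rests on the following observation. If $\ell_k$ is the linearization of $S$ at the current iterate and $\lambda^{k+1}$ is the value of $F$ at the \emph{next} iterate, then
\[ R\;\geq\;\lambda^{k+1}\,\ell_k \qquad\text{on all of }\R^n. \]
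For $p=1$ there is a similar bound with an error term that tends to zero. One limit argument then finishes both cases.

The second contribution concerns the word ``converge''. The proof in \cite{HB10} concludes that every convergent subsequence tends to an eigenvector with the same eigenvalue, and the later generalization \cite[Theorem 2]{JSH13} is stated for cluster points. This is the statement we prove. The wording of \cite[Theorem 3.1]{HB10} can also be read as asserting that the whole sequence has a limit. In Section \ref{sec:example} we show that this assertion is false for every $p\geq1$. The convergence proof does not depend on that section.

\section{Nonlinear Eigenvectors and Critical Points}
Let $p\geq 1$, and let $R,S:\R^n\to[0,\infty)$ be convex and positively $p$-homogeneous, with $S(f)>0$ for $f\neq0$.\footnote{In \cite{HB10} the functions are also assumed to be even and Lipschitz continuous. We do not need evenness. The Lipschitz condition has to be read locally, since for $p>1$ no nonzero $p$-homogeneous function satisfies it globally. It then follows from convexity.} We put $F(f)=R(f)/S(f)$ for $f\neq 0$. The subdifferential $\partial S(f)$ consists of the vectors $s$ with
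\[ S(u)\geq S(f)+\inner{u-f,s}\qquad\text{for all }u\in\R^n, \]
and $\partial R(f)$ is defined in the same way. From convex analysis we use only that a finite convex function on $\R^n$ is continuous, has a subgradient at every point, and has the gradient as its only subgradient wherever it is differentiable \cite{Roc70}.

\begin{definition}[\cite{HB10}]
A vector $f\neq0$ is an \emph{eigenvector} with eigenvalue $\lambda=F(f)$ if
\begin{equation}\label{eq:eigen}
0\in\partial R(f)-\lambda\,\partial S(f).
\end{equation}
It is a \emph{critical point} of $F$ if Clarke's generalized gradient \cite{Cla83} of $F$ at $f$ contains $0$, that is, if
\[ F^0(f,v):=\limsup_{g\to f,\ t\downarrow0}\frac{F(g+tv)-F(g)}{t}\;\geq\;0\qquad\text{for all }v\in\R^n. \]
\end{definition}

\section{Convergence of the inverse power method}\label{sec:ipm}
Algorithms \ref{alg:one} and \ref{alg:p} are the two methods of \cite{HB10}, with the numerical stopping tolerance removed. The minimization in each step is called the inner problem. Subgradients and minimizers may be chosen arbitrarily. As in \cite{HB10}, a run \emph{terminates} at $f^k$ if a positive multiple of $f^k$ solves the inner problem, and a run of Algorithm \ref{alg:p} presupposes that its inner problems have solutions. The latter is automatic if $R$ vanishes only at $0$, but we do not assume this.

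\begin{algorithm}[htb]
\caption{The IPM of \cite{HB10} for $p=1$}\label{alg:one}
\begin{algorithmic}[1]
\STATE {\bfseries Initialization:} a unit vector $f^0$, $\lambda^0=F(f^0)$
\FOR{$k=0,1,2,\dots$}
\STATE choose $s^k\in\partial S(f^k)$ and $f^{k+1}\in\argmin_{\norm{u}_2\leq1}\left\{R(u)-\lambda^k\inner{u,s^k}\right\}$
\STATE $\lambda^{k+1}=F(f^{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{The IPM of \cite{HB10} for $p>1$}\label{alg:p}
\begin{algorithmic}[1]
\STATE {\bfseries Initialization:} $f^0\neq0$, $\lambda^0=F(f^0)$
\FOR{$k=0,1,2,\dots$}
\STATE choose $s^k\in\partial S(f^k)$ and $g^{k+1}\in\argmin_{u\in\R^n}\left\{R(u)-\inner{u,s^k}\right\}$
\STATE $f^{k+1}=g^{k+1}/S(g^{k+1})^{1/p}$, \quad $\lambda^{k+1}=F(f^{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In \cite{HB10} the two algorithms are analyzed separately. Descent for $p>1$ is obtained from the generalized Euler identity, an explicit minimization along rays, and a H\"older-type inequality proved by cyclic monotonicity. The limit step, there and in \cite{JSH13}, derives a contradiction from a vector on which $F$ is smaller than $\lim_k\lambda^k$. As that vector is not an iterate, this step needs an additional argument.

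Several later proofs treat related iterations, mostly in more general spaces. Hynd and Lindgren \cite{HL16} give a short proof of the H\"older-type inequality and base on it their analysis of strictly convex $R$ with $p>1$. Ercole \cite{Erc17} works with two monotone sequences which have the same limit. Laubmann, Friedrich and Tenbrinck use Fenchel duality for $p>1$ \cite{LFT25}, and dual norms for a power method which differs from Algorithm \ref{alg:one} \cite{LFT26}. Jost and Zhang \cite[Theorem 3.3]{JZ21} treat a wider family of schemes in a proof with several parts. For the iterated maximization of linear functions, which corresponds to Euclidean $R$, a short direct proof is given in \cite[Theorem 1]{FKP20}.

Our proof uses two classical ideas. The function $R-\lambda S$ comes from Dinkelbach's method \cite{Din67}. Linearizing $S$ and passing to a limit of the subgradients is standard in d.c.\ programming \cite{PL97}. For $p=1$ the lemma below is the descent estimate of \cite{HB10}, retained for every test vector $u$. For $p>1$ we choose the parameter $\lambda$ \emph{after} the step, which is possible because it only rescales the solution of the inner problem. We have not seen this choice used before.

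\begin{lemma}\label{le:main}
Let $\ell_k(u)=S(f^k)+\inner{u-f^k,s^k}$. Then for all $u\in\R^n$,
\begin{align}
R(u)&\geq\lambda^k\,\ell_k(u)-(\lambda^k-\lambda^{k+1})\,S(f^{k+1})\norm{u}_2 &&\text{in Algorithm \ref{alg:one}},\label{eq:one}\\
R(u)&\geq\lambda^{k+1}\,\ell_k(u) &&\text{in Algorithm \ref{alg:p}}.\label{eq:p}
\end{align}
\end{lemma}

\begin{theorem}\label{th:main}
In every run of Algorithm \ref{alg:one} or \ref{alg:p}, the values $\lambda^k$ decrease to some $\lambda^*\in[0,F(f^0)]$, and $\lambda^{k+1}<\lambda^k$ unless $f^k$ is an eigenvector. The sequence $f^k$ either terminates or stays in a compact subset of $\R^n\setminus\{0\}$. Let $f^*$ be its last element in the first case, and any cluster point in the second. Then $f^*$ is an eigenvector with eigenvalue $\lambda^*$. It is a critical point of $F$ whenever $S$ is differentiable at $f^*$.
\end{theorem}

In particular, the distance from $f^k$ to the set of eigenvectors with eigenvalue $\lambda^*$ tends to zero. All estimates in the proofs come from the subgradient inequality $\ell_k\leq S$. We first use it to check that the iterates are nonzero. If $f^k\neq0$, then at $u=0$ it gives $\inner{f^k,s^k}\geq S(f^k)>0$.
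\begin{itemize}
\item For $p=1$, the choice $u=2f^k$ gives the reverse inequality, so $\ell_k(u)=\inner{u,s^k}$. The inner objective is therefore $R-\lambda^k\ell_k$, which is $1$-homogeneous and vanishes at $f^k$. Unless the run terminates, its minimum is negative, and thus $\norm{f^{k+1}}_2=1$.
\item For $p>1$, the inner objective is negative at $tf^k$ for small $t>0$. Thus $g^{k+1}\neq0$ and $S(f^{k+1})=1$.
\end{itemize}

\begin{proof2}{of Lemma \ref{le:main} for Algorithm \ref{alg:one}}
By homogeneity we may assume $\norm{u}_2=1$. The minimality of $f^{k+1}$ and $\ell_k\leq S$ give
\[ R(u)-\lambda^k\ell_k(u)\;\geq\;R(f^{k+1})-\lambda^kS(f^{k+1})\;=\;(\lambda^{k+1}-\lambda^k)\,S(f^{k+1}), \]
which is \eqref{eq:one}.
\end{proof2}

\begin{proof2}{of Lemma \ref{le:main} for Algorithm \ref{alg:p}}
As $R\geq 0$, we may assume $\lambda^{k+1}>0$ and write $\lambda^{k+1}=t^{p-1}$ with $t>0$. Since
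\[ R(tu)-\lambda^{k+1}\inner{tu,s^k}=t^p\left(R(u)-\inner{u,s^k}\right), \]
the vector $h=tg^{k+1}$ minimizes $R-\lambda^{k+1}\ell_k$ on $\R^n$. With $\ell_k\leq S$ and $F(h)=\lambda^{k+1}$ we get
\[ R(u)-\lambda^{k+1}\ell_k(u)\;\geq\;R(h)-\lambda^{k+1}S(h)\;=\;0, \]
which is \eqref{eq:p}.
\end{proof2}

\begin{proof2}{of Theorem \ref{th:main}}
At $u=f^k$ we have $\ell_k(u)=S(f^k)$ and $R(u)=\lambda^kS(f^k)$, so either inequality of Lemma \ref{le:main} reduces to $\lambda^{k+1}\leq\lambda^k$. Hence $\lambda^k$ decreases to some $\lambda^*\in[0,F(f^0)]$.

Suppose that the run is infinite. For $k\geq1$ the iterates lie in $\{\norm{u}_2=1\}$ or in $\{S(u)=1\}$. Both sets avoid $0$ and are compact, the second because $S$ has a positive minimum on the unit sphere. The subgradients are bounded as well, since $\inner{v,s^k}\leq S(f^k+v)$ for all unit vectors $v$. Given a cluster point $f^*$, we can thus pass to a subsequence with $f^k\to f^*$ and $s^k\to s^*$. Then $F(f^*)=\lambda^*$ by continuity. For each fixed $u$, the inequality $\ell_k\leq S$ and Lemma \ref{le:main} become in the limit
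\begin{equation}\label{eq:limit}
S(u)\geq S(f^*)+\inner{u-f^*,s^*},\qquad R(u)\geq R(f^*)+\lambda^*\inner{u-f^*,s^*}.
\end{equation}
So $s^*\in\partial S(f^*)$ and $\lambda^*s^*\in\partial R(f^*)$, which is \eqref{eq:eigen}.

If $\lambda^{k+1}=\lambda^k$, no limit is needed: the same two inequalities are \eqref{eq:limit} for $(f^k,s^k,\lambda^k)$, and $f^k$ is an eigenvector. This covers termination, where we may carry out the step with a positive multiple of $f^k$ as the inner solution.

Finally, if $S$ is differentiable at $f^*$, then $s^*=\nabla S(f^*)$, and \eqref{eq:limit} gives for every $v$, as $t\downarrow0$,
\[ F(f^*+tv)-F(f^*)\;\geq\;\lambda^*\,\frac{S(f^*)+t\inner{v,s^*}-S(f^*+tv)}{S(f^*+tv)}\;=\;o(t). \]
Hence $F^0(f^*,v)\geq0$.
\end{proof2}

\paragraph{Stopping criterion:} In \cite{HB10} the iteration is stopped once the relative decrease of $\lambda^k$ is small. Lemma \ref{le:main} shows what this certifies. With $M=\max_{\norm{u}_2=1}S(u)$, each of \eqref{eq:one} and \eqref{eq:p} implies
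\[ R(u)\;\geq\;R(f^k)+\inner{u-f^k,\lambda^ks^k}-(\lambda^k-\lambda^{k+1})\,M\norm{u}_2^p\qquad\text{for all }u\in\R^n. \]
Thus $\lambda^ks^k$ is a subgradient of $R$ at $f^k$ up to an error proportional to $\lambda^k-\lambda^{k+1}$. In at least one of the first $K$ steps this difference is at most $F(f^0)/K$.

\section{Example: A circle of cluster points}\label{sec:example}
We now show that the cluster points in Theorem \ref{th:main} cannot be replaced by a limit. Spirals are a known source of such examples, and we borrow the idea from the construction of Bauschke and Noll \cite{BN13} for alternating projections. Here the spiral has to be encoded in a norm. For $j\geq1$ let
\[ \phi_j=j^{-1/4},\qquad w_j=\big(\cos\phi_j\cos(\log j),\ \cos\phi_j\sin(\log j),\ \sin\phi_j\big),\qquad x_j=\Big(1-\frac1j\Big)w_j. \]
Since $\log j$ tends to infinity with increments tending to zero, the cluster points of the unit vectors $w_j$ form the circle $E=\{u\in\R^3\,|\,\norm{u}_2=1,\ u_3=0\}$.

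\begin{lemma}\label{le:spiral}
There is $J\geq2$ such that for all $k\geq J$ and all $y\in\{\pm x_j\,|\,j\geq1\}$ with $y\neq x_{k+1}$,
\[ \inner{x_{k+1},w_k}\;\geq\;\inner{y,w_k}+\frac1{4k^2}. \]
\end{lemma}

\begin{proof2}{of Lemma \ref{le:spiral}}
Put $D_k(y)=k^2\left(\inner{y,w_k}-1+\frac1k\right)$, so that
\[ D_k(\pm x_j)=\frac{k(j-k)}{j}-\frac{k^2}{2}\Big(1-\frac1j\Big)\norm{w_k\mp w_j}_2^2. \]
This is nonpositive for $j\leq k$, so let $j>k$. If $y=-x_j$, or if $y=x_j$ with $j>2k$, the third coordinate shows that the norm on the right is at least $\sin\phi_k-\sin\phi_{2k}\sim(1-2^{-1/4})k^{-1/4}$. Hence $D_k(y)\leq k-ck^{3/2}\leq0$ for large $k$, uniformly in $j$, with an absolute constant $c>0$.

There remains $y=x_j$ with $j=k+m$ and $1\leq m\leq k$. Here we use
\begin{equation}\label{eq:chord}
\norm{w_k-w_j}_2^2=4\sin^2\frac{\phi_k-\phi_j}{2}+4\cos\phi_k\cos\phi_j\,\sin^2\frac{\log(j/k)}{2}.
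\end{equation}
We have $\frac{m}{2k}\leq\log(j/k)\leq\log2$, and $2\sin(a/2)\geq0.9\,a$ on $[0,\log 2]$. For large $k$ this gives $D_k(x_{k+m})\leq m-m^2/20$, uniformly in $m$, which is nonpositive for $m\geq20$. For each of the values $m=1,\dots,19$ we have $\phi_k-\phi_{k+m}=O(k^{-5/4})$. Thus \eqref{eq:chord} gives $k\norm{w_k-w_{k+m}}_2\to m$, and
\[ \lim_{k\to\infty}D_k(x_{k+m})=m-\frac{m^2}{2}. \]
The limit is $\frac12$ for $m=1$ and nonpositive otherwise. So for large $k$ we have $D_k(x_{k+1})\geq\frac38$, and $D_k(y)\leq\frac18$ for all other $y$.
\end{proof2}

Let $Y=\{\pm x_j\,|\,j\geq J\}$ and $N(u)=\sup_{y\in Y}\inner{y,u}$. The set $Y$ is bounded and symmetric. It spans $\R^3$, because its closure contains $E$ and $x_J$. Hence $N$ is a norm, and the functions in the next proposition satisfy all assumptions of \cite{HB10}.

\begin{proposition}\label{pro:circle}
Let $p\geq1$, $R(u)=\norm{u}_2^p$ and $S(u)=N(u)^p$. For every starting point $f^0$ outside a countable union of planes through the origin, the IPM has exactly one run. This run does not terminate, and its set of cluster points is $E$.
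\end{proposition}

\begin{proof2}{of Proposition \ref{pro:circle}}
Say that $f$ \emph{selects} $y\in Y$ if $f$ is not parallel to $y$ and $\inner{y,f}>\sup_{y'\in Y\setminus\{y\}}\inner{y',f}$. If $f^k$ selects $y$, then $N=\inner{y,\cdot}$ near $f^k$, so $s^k=p\,N(f^k)^{p-1}y$. For $p>1$ the unique minimizer of $\norm{u}_2^p-\inner{u,s^k}$ is a positive multiple of $y$. For $p=1$ we have $\lambda^k\norm{y}_2=\norm{f^k}_2\norm{y}_2/\inner{y,f^k}>1$, so the unique minimizer of $\norm{u}_2-\lambda^k\inner{u,y}$ on the unit ball is $y/\norm{y}_2$. In both cases the run continues, and $f^{k+1}$ is a positive multiple of $y$.

By Lemma \ref{le:spiral} and symmetry, positive multiples of $\pm w_j$ select $\pm x_{j+1}$ for all $j\geq J$. So if $f^0$ selects $\pm x_j$, the iterates run through the directions $\pm w_j,\pm w_{j+1},\dots$ with a fixed sign. Their lengths tend to $1$, as $1-\frac1i\leq N(w_i)\leq1$ for $i\geq J$. Their set of cluster points is therefore $E$.

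It remains to show that $f^0$ selects some element of $Y$. Write $f^0=(\rho\cos\theta,\rho\sin\theta,z)$ with $\rho\geq0$. We exclude the plane $z=0$, and assume $z>0$ by symmetry. For infinitely many $j$ the number $\log j$ is within $1/j$ of $\theta+2\pi\mathbb{Z}$, and for these $j$,
\[ \inner{x_j,f^0}=\rho+z\,j^{-1/4}+O(j^{-1/2}). \]
Thus $N(f^0)>\rho\geq\limsup_j\abs{\inner{x_j,f^0}}$, so the $y\in Y$ with $\inner{y,f^0}>\frac12(N(f^0)+\rho)$ form a finite nonempty set. One of them is selected, unless $f^0$ is parallel to an element of $Y$ or orthogonal to the difference of two distinct elements of $Y$. These exceptions lie in countably many planes through the origin.
\end{proof2}

{\small
\begin{thebibliography}{99}
\bibitem{BN13} H.~H. Bauschke and D.~Noll. On cluster points of alternating projections. arXiv:1307.2712, 2013.
\bibitem{Cla83} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
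\bibitem{Din67} W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Science}, 13:492--498, 1967.
\bibitem{Erc17} G.~Ercole. Solving an abstract nonlinear eigenvalue problem by the inverse iteration method. arXiv:1708.00116, 2017.
\bibitem{FKP20} P.~Felzenszwalb, C.~Klivans, and A.~Paul. Iterated linear optimization. arXiv:2012.02213, 2020.
\bibitem{HB10} M.~Hein and T.~B\"uhler. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. In \emph{NIPS}, 2010. Version with proofs: arXiv:1012.0774.
\bibitem{HL16} R.~Hynd and E.~Lindgren. Approximation of the least Rayleigh quotient for degree $p$ homogeneous functionals. arXiv:1602.04700, 2016.
\bibitem{JZ21} J.~Jost and D.~Zhang. Discrete-to-continuous extensions: Lov\'asz extension, optimizations and eigenvalue problems. arXiv:2106.03189, 2021.
\bibitem{JSH13} L.~Jost, S.~Setzer, and M.~Hein. Nonlinear eigenproblems in data analysis: Balanced graph cuts and the RatioDCA-Prox. arXiv:1312.5192, 2013.
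\bibitem{LFT25} J.~Laubmann, M.~Friedrich, and D.~Tenbrinck. Duality perspective on nonlinear eigenproblems. arXiv:2511.19188, 2025.
\bibitem{LFT26} J.~Laubmann, M.~Friedrich, and D.~Tenbrinck. A dual-norm power method for nonlinear eigenproblems and an application to submodular set functions. arXiv:2612.11375, 2026.
\bibitem{PL97} T.~Pham Dinh and H.~A. Le Thi. Convex analysis approach to d.c.\ programming: Theory, algorithms and applications. \emph{Acta Mathematica Vietnamica}, 22:289--355, 1997.
\bibitem{Roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}
}
\end{document}
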